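\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cb}[1]{\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Pin}{\P_{\rm in}}
\newcommand{\Pout}{\P_{\rm out}}
\newcommand{\Din}{\D^*_{\rm in}}
\newcommand{\Dout}{\D^*_{\rm out}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\vertices}{vert}

\title{A short proof of correctness and finiteness\\ for Benson type algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal and dual Benson type algorithms of Hamel, L\"ohne and Rudloff are shown to be correct and finite by an argument common to both. Finiteness is obtained by comparing active constraints in a fixed feasible set. Correctness is reduced to a single inclusion, which is the stopping criterion. Only textbook facts about linear inequalities are used, and no duality theorem of vector optimization is assumed. Unbounded problems, arbitrary solid pointed polyhedral ordering cones and non-basic LP solutions are covered.
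\end{abstract}

\section{Introduction}

Benson's algorithm \cite{Benson98} solves a linear vector optimization problem by cutting planes in the outcome space. Geometric duality \cite{HeyLoe08} led to a dual variant \cite{EhrLoeSha12}, and both methods were extended to unbounded problems in \cite{Loehne11book}. Hamel, L\"ohne and Rudloff \cite{HLR} gave versions which admit any solid pointed polyhedral ordering cone and need one LP per step; the latter improvement was found independently by Csirmaz \cite{Csirmaz16}. The main result of \cite{HLR}, Theorem 4.5 with its dual counterpart Theorem 4.9, states that these algorithms are correct and finite.

In this article, we give a simpler proof of both theorems, with the algorithms and the assumptions unchanged. It rests on two observations. First, each algorithm optimizes varying linear functions over one fixed polyhedron, and it makes a cut only when the optimal solution is strictly better than all those stored in earlier iterations. For the dual algorithm this polyhedron is the primal feasible set, and for the primal algorithm it is the dual feasible set. A set of active constraints therefore cannot recur, and both algorithms stop (Proposition \ref{prop_fin}). Secondly, the two stopping criteria are equivalent by Farkas' lemma, and either one makes all inner and outer approximations exact (Proposition \ref{prop_stop}).

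In contrast, the proofs in \cite{HLR} construct boundary points and supporting hyperplanes, once for the upper image and once for the lower image, and follow the resulting faces through the successive approximations. They also rely on the strong duality theorem of vector optimization, whose extension to general cones is only indicated there, and on \cite[Section 4.6 and Lemma 4.48]{Loehne11book}. None of this is needed here. The treatment of bounded problems in \cite[Theorems 8 and 15]{CirLoeWei18} builds on the results of \cite{HLR}. The shortest earlier proofs known to us are those of Csirmaz \cite[Theorems 6 and 8]{Csirmaz21}. They are formulated for oracle algorithms on polytopes, do not address solutions of the dual problem, and use different termination arguments for the outer and the inner method.

The tools themselves are not new. Proposition \ref{prop_fin} is the argument of \cite[Theorem 8]{Csirmaz21} for the inner method, expressed by active constraints. Counting cuts by the vertices of a dual feasible set goes back to Benders \cite{Benders62}, and a version with faces appears in \cite[Appendix A.2]{GPU26}. Proposition \ref{prop_stop} is an affine form of the symmetry of double description pairs \cite{FukPro96}; the polarity behind it is studied for vector optimization in \cite{Loehne14}. Our contribution is to show that these two facts apply to both algorithms and replace the geometric part of the earlier proofs.

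Section 2 lists the textbook facts we use and proves the finiteness principle. Section 3 introduces the problems and treats the stopping criterion. The algorithms and the two theorems follow in Section 4.

\section{Preliminaries}

A {\em polyhedron} is the solution set of finitely many linear inequalities. A pair of finite sets $V\neq\emptyset$ and $R$ with $A=\conv V+\cone R$ is a {\em V-representation} of $A$, where $\cone\emptyset=\cb{0}$. It is {\em minimal} if $V$ consists of vertices and $R$ of extreme directions of $A$. We write $\vertices A$ for the set of vertices, $A_\infty$ for the recession cone, and $A^+:=\cb{w \mid \forall y\in A: w^Ty\geq 0}$. An inequality is {\em valid} for $A$ if all points of $A$ satisfy it. The following facts can be found in \cite[Chapters 7 and 8]{Schrijver86}.

\begin{itemize}
\item[(F1)] {\em Minkowski--Weyl.} The non-empty polyhedra are exactly the sets with a V-representation. If $A=\cb{y\mid My\geq a}=\conv V+\cone R$, then $A_\infty=\cb{y\mid My\geq 0}=\cone R$. The set $A$ has a vertex if and only if $A_\infty$ contains no line, and then $\vertices A\subseteq V$ and $A=\conv(\vertices A)+A_\infty$.
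\item[(F2)] {\em Farkas' lemma.} An inequality $w^Ty\geq\gamma$ is valid for $\cb{y\mid My\geq a}\neq\emptyset$ if and only if $w=M^T\lambda$ and $\gamma\leq a^T\lambda$ for some $\lambda\geq0$. In particular, $A^{++}=A$ for a polyhedral cone $A$.
\item[(F3)] {\em LP duality.} If an LP and its dual are feasible, then both have optimal solutions and their optimal values agree.
\end{itemize}

\begin{proposition}\label{prop_fin}
Let $Q$ be defined by linear equations and $r$ linear inequalities, and let $v^1,\dots,v^N\in Q$. Assume that each $v^j$ minimizes over $Q$ a linear function $\ell_j$ such that $\ell_j(v^j)<\ell_j(v^i)$ for all $i<j$. Then $N\leq 2^r$.
\end{proposition}
\begin{proof}
Otherwise the same inequalities are active at $v^i$ and at $v^j$ for some $i<j$. For small $\delta>0$, the point $v^j+\delta(v^j-v^i)$ then belongs to $Q$, and $\ell_j$ is smaller there than at $v^j$.
\end{proof}

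\section{Linear vector optimization}

This section recalls the setting of \cite{HLR} and proves two propositions shared by the algorithms.

\subsection{Problem setting and solution concepts}

Let $B\in\R^{m\times n}$, $b\in\R^m$ and $P\in\R^{q\times n}$. Let $C\subseteq\R^q$ be a polyhedral cone which is solid (it has interior points) and pointed (it contains no line). We write $y\leq_C y'$ for $y'-y\in C$. The columns of $Y\in\R^{q\times p}$ generate $C$, and those of $Z$ generate $C^+$. As in \cite{HLR}, a vector $c\in\Int C$ with $c_q=1$ is fixed. Since $c$ is an interior point,
\begin{equation}\label{eq_c}
c^Tw>0\quad\text{for all } w\in C^+\setminus\cb{0}.
\end{equation}
The primal problem is
\begin{equation}\tag{P}\label{p}
\text{minimize } Px \text{ with respect to } \leq_C \text{ over } S:=\cb{x\in\R^n\mid Bx\geq b},
\end{equation}
and $\P:=P[S]+C$ is its {\em upper image}. Taking $b=0$ gives the homogeneous problem (P$^h$), with feasible set $S^h$ and upper image $\P^h=P[S^h]+C$. By (F1), $\P^h$ is a polyhedral cone. It contains $C$, and $S+S^h\subseteq S$ gives $\P+\P^h\subseteq\P$.

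\begin{definition}
A point $x\in S$ is a {\em minimizer} for \eqref{p} if $x'\in S$ and $Px'\leq_C Px$ imply $Px'=Px$. A {\em solution} to \eqref{p} is a pair of finite sets $(\bar S,\bar S^h)$ such that $\bar S\neq\emptyset$ consists of minimizers for \eqref{p}, $\bar S^h$ consists of non-zero minimizers for {\rm (P$^h$)}, and
\[ \conv P[\bar S]+\cone P[\bar S^h]+C=\P. \]
\end{definition}

\subsection{Duality}

Let $e^q=(0,\dots,0,1)^T$ and $K:=\cone\cb{e^q}$. The geometric dual problem is
\begin{equation}\tag{D$^*$}\label{d}
\text{maximize } D^*(u,w):=(w_1,\dots,w_{q-1},b^Tu)^T \text{ with respect to } \leq_K \text{ over } T,
\end{equation}
where
\[ T:=\cb{(u,w)\in\R^m\times\R^q\mid u\geq0,\; Y^Tw\geq 0,\; B^Tu=P^Tw,\; c^Tw=1}. \]
Its {\em lower image} is $\D^*:=D^*[T]-K$. Taking $b=0$ gives the problem (D$^{*h}$), which has the same feasible set $T$.

\begin{definition}
A point $v\in T$ is a {\em maximizer} for \eqref{d} if $v'\in T$ and $D^*(v)\leq_K D^*(v')$ imply $D^*(v')=D^*(v)$. A {\em solution} to \eqref{d} is a non-empty finite set $\bar T$ of maximizers with
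\[ \conv D^*[\bar T]-K=\D^*. \]
\end{definition}

Because $c_q=1$, the map $(w,\gamma)\mapsto(w_1,\dots,w_{q-1},\gamma)^T$ is an affine bijection from $\cb{w\mid c^Tw=1}\times\R$ onto $\R^q$. From now on, we write points of the dual outcome space as such pairs $(w,\gamma)$ and read them as inequalities $w^Ty\geq\gamma$. Thus $D^*(u,w)=(w,b^Tu)$, and subtracting an element of $K$ lowers $\gamma$. The coupling function $\varphi$ of \cite{HLR} becomes $w^Ty-\gamma$. Every element of $\D^*$ is valid for $\P$, since $(u,w)\in T$, $x\in S$ and $k\in C$ give
\begin{equation}\label{eq_weak}
w^T(Px+k)\geq w^TPx=u^TBx\geq b^Tu.
\end{equation}

The algorithms use two dual pairs of linear programs:
\begin{align*}
({\rm P}_1(w))\quad &\min\cb{w^TPx\mid x\in S}, &
({\rm D}_1(w))\quad &\max\cb{b^Tu\mid u\geq0,\; B^Tu=P^Tw},\\
({\rm P}_2(t))\quad &\min\cb{z\mid x\in S,\; Px\leq_C t+zc}, &
({\rm D}_2(t))\quad &\max\cb{b^Tu-t^Tw\mid (u,w)\in T}.
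\end{align*}
To see that the second pair is dual, write the cone constraint as $Z^T(t+zc-Px)\geq0$ with multiplier $v\geq 0$ and substitute $w=Zv$, which ranges over $C^+=\cb{w\mid Y^Tw\geq0}$.

Points which are comparable with respect to $\leq_K$ have the same $w$. Hence $(u,w)\in T$ is a maximizer if and only if $u$ solves $({\rm D}_1(w))$. In particular, every optimal solution of $({\rm D}_2(t))$ is a maximizer.

The first proposition describes the set of feasible weights $W:=\cb{w\mid \exists u: (u,w)\in T}$.

\begin{proposition}\label{prop_w}
If $\bar T^h$ is a solution to {\rm (D$^{*h}$)}, then
\[ W=\conv\cb{w\mid (u,w)\in\bar T^h}=\cb{w\in(\P^h)^+\mid c^Tw=1}\qquad\text{and}\qquad W^+=\P^h. \]
\end{proposition}
\begin{proof}
The first equation is the $w$-component of the equation defining a solution to (D$^{*h}$). Next, $w\in(\P^h)^+$ means that $Y^Tw\geq0$ and that $Bx\geq0$ implies $w^TPx\geq0$. By (F2), the latter holds if and only if $P^Tw=B^Tu$ for some $u\geq0$. This is the second equation. By \eqref{eq_c}, $W$ generates $(\P^h)^+$, so $W^+=(\P^h)^{++}=\P^h$.
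\end{proof}

Non-empty finite sets $\bar S\subseteq S$ and $\bar T\subseteq T$ define the approximations
\begin{align*}
\Pin&:=\conv P[\bar S]+\P^h, & \Pout&:=\cb{y\mid \forall (u,w)\in\bar T: w^Ty\geq b^Tu},\\
\Din&:=\conv D^*[\bar T]-K, & \Dout&:=\cb{(w,\gamma)\mid c^Tw=1,\; \forall y\in\Pin: w^Ty\geq\gamma}.
\end{align*}
Here $\Pin$ and $\Dout$ depend only on $\bar S$, and the other two sets only on $\bar T$. Convexity and \eqref{eq_weak} yield
\begin{equation}\label{eq_chain}
\Pin\subseteq\P\subseteq\Pout\qquad\text{and}\qquad\Din\subseteq\D^*\subseteq\Dout.
\end{equation}

\begin{proposition}\label{prop_stop}
If $\Pout\subseteq\Pin$ or $\Dout\subseteq\Din$, then all four inclusions in \eqref{eq_chain} are equations.
\end{proposition}
\begin{proof}
It suffices to show that each of the two conditions implies the other.

Let $\Pout\subseteq\Pin$. Every $(w,\gamma)\in\Dout$ is then valid for $\Pout\neq\emptyset$. By (F2), $w=\sum_i\lambda_iw^i$ and $\gamma\leq\sum_i\lambda_ib^Tu^i$ with $\lambda_i\geq0$ and $(u^i,w^i)\in\bar T$. Multiplying the equation by $c$ gives $\sum_i\lambda_i=1$, so $(w,\gamma)\in\Din$.

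Let $\Dout\subseteq\Din$. By (F1), $\Pin$ is defined by inequalities $w^Ty\geq\gamma$ with $w\neq0$. From $\Pin+C\subseteq\Pin$ we get $w\in C^+$, so \eqref{eq_c} allows us to assume $c^Tw=1$. These inequalities belong to $\Dout\subseteq\Din$ and are therefore valid for $\Pout$. Hence $\Pout\subseteq\Pin$.
\end{proof}

\section{Benson's algorithm and its dual variant}

Both algorithms receive the problem data, a solution $(\cb{0},\bar S^h)$ to (P$^h$) and a solution $\bar T^h$ to (D$^{*h}$). An algorithm is {\em correct} if all its steps can be carried out and, on termination,
\begin{itemize}
\item $(\bar S,\bar S^h)$ is a solution to \eqref{p} and $\bar T$ is a solution to \eqref{d},
\item $(\T_{points},\T_{dirs})$ is a V-representation of $\P$ and $(\T^*_{points},\cb{-e^q})$ is one of $\D^*$.
\end{itemize}
The input $\bar S^h$ consists of non-zero minimizers for (P$^h$) and satisfies $\cone P[\bar S^h]+C=\P^h$. The first requirement therefore says that $\Pin=\P$, $\Din=\D^*$, $\bar S$ consists of minimizers and $\bar T$ consists of maximizers.

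Minimizers are recognized by the usual midpoint argument, compare \cite[Proposition 4.3]{HLR} and the proof of \cite[Theorem 9]{CirLoeWei18}.

\begin{proposition}\label{prop_vert}
Let $t$ be a vertex of a polyhedron $A\supseteq\P$. If $x\in S$ and $Px\leq_C t$, then $Px=t$ and $x$ is a minimizer for \eqref{p}.
\end{proposition}
\begin{proof}
For $k:=t-Px\in C$, both $t-k=Px$ and $t+k=Px+2k$ belong to $A$. Thus $k=0$. The same argument gives $Px'=t$ for every $x'\in S$ with $Px'\leq_C Px$.
\end{proof}

We now state Algorithms 1 and 2 of \cite{HLR} in the present notation. The vertex enumeration routine, called {\em dual()} there, computes a V-representation of $\Pout$ from that of $\Din$ in Algorithm 1, and a V-representation of $\Dout$ from that of $\Pin$ in Algorithm 2. The routine {\em solve()} may return any optimal solutions. An {\em iteration} is one pass through the repeat loop. The optional command {\em break} leaves the for loop.

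\subsubsection*{Algorithm 1.}
\begin{tabbing}
\quad\=\qquad\=\qquad\=\qquad\=\kill
\>$\bar T\leftarrow\cb{(\text{solve}({\rm D}_1(w)),w)\mid (u,w)\in\bar T^h}$;\\
\>{\bf repeat}\\
\>\>$\mathit{flag}\leftarrow0$;\quad $\bar S\leftarrow\emptyset$;\quad $\T^*_{points}\leftarrow D^*[\bar T]$;\\
\>\>$(\T_{points},\T_{dirs})\leftarrow$ a minimal V-representation of $\Pout$;\\
\>\>{\bf for} $t\in\T_{points}$ {\bf do}\\
\>\>\>$(x,z,u,w)\leftarrow\text{solve}({\rm P}_2(t)/{\rm D}_2(t))$;\\
\>\>\>{\bf if} $z>0$ {\bf then} add $(u,w)$ to $\bar T$;\; $\mathit{flag}\leftarrow1$;\; break (optional);\\
\>\>\>{\bf else} add $x$ to $\bar S$;\\
\>\>{\bf end for};\\
\>{\bf until} $\mathit{flag}=0$;
\end{tabbing}

\begin{theorem}[{\cite[Theorem 4.5]{HLR}}]\label{th_1}
If $S\neq\emptyset$ and $\P^h$ has a vertex, then Algorithm 1 is correct and finite.
\end{theorem}
\begin{proof}
The initial problems $({\rm D}_1(w))$ are feasible because $w\in W$, and $({\rm D}_2(t))$ is feasible because $T\supseteq\bar T^h\neq\emptyset$. Their primal problems are feasible because $S\neq\emptyset$ and $c\in\Int C$. By (F3), all these LPs have optimal solutions, and $\bar T$ consists of maximizers at all times.

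The weights in $\bar T$ lie in $W$ and include those in $\bar T^h$. Proposition \ref{prop_w} gives $(\Pout)_\infty=W^+=\P^h$, a cone without lines. By (F1), at the start of each for loop we have $\T_{points}=\vertices\Pout\neq\emptyset$ and
\begin{equation}\label{eq_out}
\Pout=\conv\T_{points}+\P^h.
\end{equation}

Suppose that $(u,w)$ is added to $\bar T$ at the vertex $t$. This vertex satisfies the inequality of every pair $(u',w')$ stored before the current iteration, so
\[ t^Tw-b^Tu=-z<0\leq t^Tw'-b^Tu'. \]
Moreover, $(u,w)$ minimizes this linear function over $T$. Apply Proposition \ref{prop_fin} with $Q=T$ to one added pair from each iteration that sets the flag. There are at most $2^{m+p}$ such iterations, so the algorithm stops.

In the last iteration, $\bar T$ does not change and every $t\in\T_{points}$ yields some $x\in\bar S$ with $Px\leq_C t+zc\leq_C t$. By Proposition \ref{prop_vert}, $\bar S$ consists of minimizers and $P[\bar S]=\T_{points}$. Now \eqref{eq_out} reads $\Pout=\Pin$. Proposition \ref{prop_stop} gives $\Pin=\P=\Pout$ and $\Din=\D^*$, which proves all claims on the output.
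\end{proof}

For the dual algorithm, the roles of $S$ and $T$ are exchanged.

\subsubsection*{Algorithm 2.}
\begin{tabbing}
\quad\=\qquad\=\qquad\=\qquad\=\kill
\>$\T_{dirs}\leftarrow P[\bar S^h]\cup\cb{\text{columns of } Y}$;\\
\>$\bar w\leftarrow\text{mean}\cb{w\mid (u,w)\in\bar T^h}$;\quad $\bar S\leftarrow\cb{\text{solve}({\rm P}_1(\bar w))}$;\\
\>{\bf repeat}\\
\>\>$\mathit{flag}\leftarrow0$;\quad $\bar T\leftarrow\emptyset$;\quad $\T_{points}\leftarrow P[\bar S]$;\\
\>\>$\T^*_{points}\leftarrow$ the points of any V-representation of $\Dout$;\\
\>\>{\bf for} $(w,\gamma)\in\T^*_{points}$ {\bf do}\\
\>\>\>$(x,u)\leftarrow\text{solve}({\rm P}_1(w)/{\rm D}_1(w))$;\\
\>\>\>{\bf if} $\gamma>b^Tu$ {\bf then} add $x$ to $\bar S$;\; $\mathit{flag}\leftarrow1$;\; break (optional);\\
\>\>\>{\bf else} add $(u,w)$ to $\bar T$;\\
\>\>{\bf end for};\\
\>{\bf until} $\mathit{flag}=0$;\\
\>$\bar S\leftarrow\cb{x\in\bar S\mid Px\in\vertices\Pin}$;
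\end{tabbing}

\begin{theorem}[{\cite[Theorem 4.9]{HLR}}]\label{th_2}
If $S\neq\emptyset$ and $\P^h$ has a vertex, then Algorithm 2 is correct and finite.
\end{theorem}
\begin{proof}
By Proposition \ref{prop_w}, $W$ is a polytope containing $\bar w$, and
\[ \Dout=\cb{(w,\gamma)\mid w\in W,\; \forall x\in\bar S: \gamma\leq w^TPx}. \]
As $W$ is bounded, this non-empty polyhedron has the recession cone $-K$. Hence $\Dout=\conv\T^*_{points}-K$ at the start of each for loop. All weights used by the algorithm lie in $W$, and $S\neq\emptyset$. By (F3), all LPs have optimal solutions, and $\bar T$ consists of maximizers at all times.

Suppose that $x$ is added to $\bar S$ at the point $(w,\gamma)$. For every $x'$ stored before the current iteration,
\[ w^TPx=b^Tu<\gamma\leq w^TPx'. \]
Moreover, $x$ minimizes this linear function over $S$. Proposition \ref{prop_fin} with $Q=S$ shows that at most $2^m$ iterations set the flag, so the algorithm stops.

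In the last iteration, $\bar S$ does not change and every point of $\T^*_{points}$ ends up in $D^*[\bar T]-K$. Thus $\Dout\subseteq\Din$. Proposition \ref{prop_stop} gives $\Din=\D^*=\Dout$ and $\P=\Pin=\conv\T_{points}+\cone\T_{dirs}$. Since $(\Pin)_\infty=\P^h$ contains no line, (F1) shows that the final command leaves $\bar S$ non-empty and $\Pin$ unchanged. The points it retains are minimizers by Proposition \ref{prop_vert}. This proves all claims on the output.
\end{proof}

\begin{remark}
The proofs apply with and without the break command: finiteness uses just one added element per iteration, and the last iteration never reaches the command. The finiteness arguments also remain valid for the tests $z>\varepsilon$ and $\gamma>b^Tu+\varepsilon$ with $\varepsilon>0$. The bounds $2^{m+p}$ and $2^m$ serve only to show termination and do not improve on counting faces in the outcome space.
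\end{remark}

\end{document}
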